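# Nash-Stackelberg-Nash Games under Decision-Dependent Uncertainties: An Exact Condition for Equilibrium under All Concave Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash-Stackelberg-Nash games in which the leaders anticipate how their decisions change both the uncertainty set and the followers' reaction. Strategy sets are compact, convex and finite-dimensional. The uncertainty set varies continuously, and the reaction map has a closed graph; neither needs to be convex. We give a geometric condition on these two maps that is necessary and sufficient for a pure equilibrium to exist for all continuous leader payoffs that are concave in the leader's own decision, the uncertainty and the reaction jointly. The condition tests convex combinations of $k_i+1$ decisions of leader $i$, where $k_i$ is the smaller of that leader's dimension and the total dimension of the rivals. When it fails, the size of the failure equals the worst unavoidable regret over such payoffs with a prescribed Lipschitz bound. As an application, a sufficiently wide additive polyhedral uncertainty set of generic shape guarantees equilibrium for every polyhedral reaction map with nonempty bounded values. An example shows that allowing the leaders to shrink the set can destroy this guarantee.

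## 1. Introduction

### 1.1 Background

In a Nash-Stackelberg-Nash (N-S-N) game, several leaders move simultaneously, and several followers then play a game of their own. Zhang et al. [1] placed a decision-dependent uncertainty (DDU) between the two stages. After the leaders choose $x$, an adversary selects $w\in\mathcal W(x)$, and the followers select an equilibrium $y\in\mathcal G(x,w)$. They proved that an equilibrium exists under continuity and convexity hypotheses, which include a convex graph for $\mathcal G$.

Their motivation is that leaders can act to limit the uncertainty. In their equilibrium, however, a deviating leader holds the realized $w^*$ fixed. In their numerical example, the coordinates that shrink $\mathcal W(x)$ therefore play no role in any leader's deviation problem. Moreover, a single-valued reaction with a convex graph is affine, so even one nonnegativity constraint of a follower can violate the hypothesis.

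This leads to the question answered here. If the leaders do anticipate their effect on the uncertainty, exactly which pairs $(\mathcal W,\mathcal G)$ guarantee an equilibrium?

### 1.2 Literature Review

· ***Games with several leaders.*** Pang and Fukushima [2] showed that two leaders with linear payoffs and one constrained follower may have no pure equilibrium. Existence is known for particular market models [3, 4], for structured quadratic followers [5, 6], and under potential or quasi-potential assumptions on the leaders [7, 8]. A recent account of the area is in [9]. These results give sufficient conditions. We know of no earlier necessary and sufficient condition on a general lower level.

· ***Games under complete ignorance.*** Aghassi and Bertsimas [10] let each player evaluate his own worst case, and Hu and Fukushima [5] carried this to leader-follower games. Zhang et al. [1] use one adversary whose choice is Pareto-worst for the leaders. Our main theorem covers both conventions. Decision-dependent uncertainty sets for a single optimizer are studied in [11], and leader-follower games with decision-dependent chance constraints in [12].

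· ***Related ideas.*** Treating the selection among several outcomes as part of the solution is due to Simon and Zame [13], who work with mixed strategies. Answering a deviation with the deviator's worst continuation follows Abreu [14]. Lemma 1 is Browder's fixed-point argument [15] with a dimension count. The dimension inequality of Lemma 2 appears in Kreps's work on finite games with a unique completely mixed equilibrium [16]; we prove the version we need. For interval-valued maps on a line, a three-point condition like ours characterizes the existence of an affine selection [17]. Harks and Klimm [18] asked an analogous question about guaranteed existence for congestion games.

### 1.3 Contribution and Organization

(i) We characterize the lower levels that guarantee a pure equilibrium for all continuous payoffs concave in $(x_i,w,y)$ (Theorem 1). The same condition suffices for quasi-concave payoffs with convex coupling constraints among the leaders. It holds for any number of leaders, and it depends on the dimension of the rivals' strategy sets even when the rivals have no influence on the lower level.

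(ii) We determine exactly the smallest regret that can be guaranteed when these payoffs satisfy a Lipschitz bound (Theorem 2).

(iii) We derive explicit criteria. With a unique Lipschitz reaction to one additive uncertain parameter, and at least two nontrivial leaders, only the behavior of the reaction where the endpoints of the uncertainty interval move matters (Corollary 2). Wide additive polyhedral uncertainty of generic shape guarantees equilibrium for polyhedral reaction maps (Corollary 3). By contrast, payoffs convex in $w$, as in [1], admit no guarantee for any nonconstant convex-valued $\mathcal W$ once two leaders are nontrivial (Corollary 4).

Section 2 collects preliminaries, and Section 3 defines the game. Section 4 states and proves the results. Section 5 gives examples and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2. Notations and Preliminaries

### 2.1 Notations

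The Euclidean norm is $|\cdot|$, and $t^+=\max\{t,0\}$. Sums of sets are Minkowski sums. We write $\operatorname{conv}$ for the convex hull and $\operatorname{ri}$ for the relative interior.

The leaders form the set $N=\{1,\dots,n\}$. Their strategy spaces $X_i$ are nonempty compact convex subsets of Euclidean spaces, with products $X$ and $X_{-i}$. Let $d_i$ be the dimension of the affine hull of $X_i$. Leader $i$ is *nontrivial* if $d_i\ge1$. Put

$$k_i=\min\Big\{d_i,\ \sum_{j\ne i}d_j\Big\}.$$

These numbers satisfy

$$k_i\le\sum_{j\ne i}k_j\qquad(i\in N).\tag{1}$$

Indeed, either $k_i=d_i$ for all $i$, or one dimension exceeds the sum of the others. In the second case that leader's $k_i$ equals the sum, and $k_j=d_j$ for the rest.

A *gauge* is a function $\gamma(z)=\max_{c\in\Gamma}\langle c,z\rangle$, where $\Gamma$ is compact and convex and contains $0$. Norms and seminorms are gauges. For a compact convex set $C$, let $d_\gamma(z,C)=\min_{z'\in C}\gamma(z'-z)$. The minimax theorem gives

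$$-d_\gamma(z,C)=\min_{c\in\Gamma}\Big\{\langle c,z\rangle-\min_{z'\in C}\langle c,z'\rangle\Big\}.\tag{2}$$

### 2.2 Key Lemmas

The first lemma is used for sufficiency and the second for necessity. Together they explain the numbers $k_i$.

**Lemma 1 (Fixed points with few atoms).** Let the maps $\mathcal B_i:X_{-i}\rightrightarrows X_i$ have nonempty values. Suppose that $\{x_{-i}:a\in\mathcal B_i(x_{-i})\}$ is open in $X_{-i}$ for every $i$ and every $a\in X_i$. Then there is $x\in X$ such that each $x_i$ is a convex combination of at most $k_i+1$ points of $\mathcal B_i(x_{-i})$.

**Lemma 2 (Pinning a profile).** Let $S_i\subseteq X_i$ be simplices whose dimensions satisfy $\kappa_i\le\sum_{j\neq i}\kappa_j$ for all $i$. Let $\bar x_i\in\operatorname{ri}S_i$, and let $P_i$ be the nearest-point projection onto $S_i$. There are continuous functions $g_i:X\to\mathbb R$ such that:

(a) $g_i(\cdot,x_{-i})$ is concave on $X_i$ and affine on $S_i$;

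(b) $g_i(P_ix_i,x_{-i})\ge g_i(x)+\operatorname{dist}(x_i,S_i)$;

(c) for every open neighborhood $O$ of $\bar x$ there is $\rho>0$ such that, at each $x\in X\setminus O$, some leader $i$ can raise $g_i$ by at least $\rho$ by changing $x_i$ alone.

## 3. N-S-N Game with Anticipating Leaders and Its Equilibrium

### 3.1 Game Model

**Definition 1.** An N-S-N game under DDUs on the spaces $X_i$ has two parts.

· **Lower level:** The uncertainty $w$ lies in $\mathcal W(x)\subseteq W$. The followers observe $(x,w)$, and their set of equilibria is $\mathcal G(x,w)\subseteq Y$. We write $z=(w,y)$, $Z=W\times Y$, and

$$\mathcal J(x)=\{(w,y):w\in\mathcal W(x),\ y\in\mathcal G(x,w)\}.$$

· **Upper level:** Leader $i$ has the feasible set $\mathcal X_i(x_{-i})\subseteq X_i$ and maximizes $f_i:X\times Z\to\mathbb R$. We write $f=(f_1,\dots,f_n)$. A profile $x$ is *feasible* if $x_i\in\mathcal X_i(x_{-i})$ for all $i$.

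**Assumption 1 (Lower level).** The sets $W\subseteq\mathbb R^p$ and $Y\subseteq\mathbb R^q$ are nonempty, compact and convex. The map $\mathcal W$ is continuous with nonempty compact values. The map $\mathcal G$, defined on the graph of $\mathcal W$, has nonempty values and a closed graph.

Thus $\mathcal J$ has a compact graph and is upper semi-continuous.

**Assumption 2 (Upper level).** Each $\mathcal X_i$ is continuous with nonempty compact convex values. Each $f_i$ is continuous, and is quasi-concave in $(x_i,z)$ for fixed $x_{-i}$.

We call an upper level *concave* if, in addition, each $f_i$ is concave in $(x_i,z)$ and $\mathcal X_i\equiv X_i$. For example, the optimal profit of a linear recourse problem is concave in its right-hand side.

### 3.2 Equilibrium

A *follower rule* is a function $s$ with $s(x,w)\in\mathcal G(x,w)$ for all $x\in X$ and $w\in\mathcal W(x)$.

**Definition 2.** Let $x^*$ be feasible, let $s$ be a follower rule, and let $\varepsilon\ge0$.

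(a) Put $U_i(x)=\inf_{w\in\mathcal W(x)}f_i(x,w,s(x,w))$. The pair $(x^*,s)$ is a *robust $\varepsilon$-equilibrium* if

$$U_i(x^*)\ge U_i(a,x^*_{-i})-\varepsilon\qquad\text{for all }i\text{ and }a\in\mathcal X_i(x^*_{-i}).$$

For $\varepsilon=0$ it is a *robust equilibrium*.

(b) Let $\omega(x)\in\mathcal W(x)$ for all $x$, and put $z(x)=(\omega(x),s(x,\omega(x)))$. The triple $(x^*,s,\omega)$ is a *strong equilibrium* if $x^*$ is a generalized Nash equilibrium for the payoffs $f_i(x,z(x))$, and

$$f(x,z(x))-f(x,w,s(x,w))\notin\mathbb R^n_+\setminus\{0\}\qquad\text{for all }x\in X,\ w\in\mathcal W(x).$$

**Remark 1 (Rationality of the equilibrium).**

· **Anticipation:** A deviating leader faces the new uncertainty set and the new reaction. This differs from [1], where $w^*$ is held fixed.

· **Consistency:** All leaders face the same rule $s$, and the followers play an equilibrium after every history. As usual for subgame perfection, $s$ may be discontinuous. If $\mathcal G$ is single-valued, there is only one rule.

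· **Robustness:** Part (a) uses the individual worst cases of [10]. Part (b) uses a shared Pareto-worst adversary, as does the strong equilibrium of [1].

Define

$$v_i(x)=\min_{z\in\mathcal J(x)}f_i(x,z),\qquad V_i(x_{-i})=\sup_{a\in\mathcal X_i(x_{-i})}v_i(a,x_{-i}).$$

A feasible $x$ is *$\varepsilon$-stable* if for every $w\in\mathcal W(x)$ there is $y\in\mathcal G(x,w)$ with $f_i(x,w,y)\ge V_i(x_{-i})-\varepsilon$ for all $i$.

**Lemma 3.** Let Assumptions 1 and 2 hold.

(a) A profile belongs to a robust $\varepsilon$-equilibrium if and only if it is $\varepsilon$-stable.

(b) If $x^*$ is $0$-stable, there are $s$ and $\omega$ such that $(x^*,s)$ is a robust equilibrium and $(x^*,s,\omega)$ is a strong equilibrium.

(c) Every strong equilibrium satisfies $f_i(x^*,z(x^*))\ge V_i(x^*_{-i})$ for all $i$.

## 4. Existence of the Equilibrium

### 4.1 Main Result

**Definition 3.** A *splitting* $\sigma$ of $x\in X$ specifies, for every leader $i$, points $a_{i0},\dots,a_{ik_i}\in X_i$ and weights $\lambda_{il}\ge0$ with

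$$\sum_{l=0}^{k_i}\lambda_{il}=1,\qquad\sum_{l=0}^{k_i}\lambda_{il}a_{il}=x_i.$$

The *averaged outcome set* of leader $i$ is the compact convex set

$$C_i(\sigma)=\sum_{l=0}^{k_i}\lambda_{il}\operatorname{conv}\mathcal J(a_{il},x_{-i}).$$

**Condition 1.** For every $x\in X$, every splitting $\sigma$ of $x$ and every $w\in\mathcal W(x)$, there is $y\in\mathcal G(x,w)$ with

$$(w,y)\in\bigcap_{i\in N}C_i(\sigma).$$

The condition involves no leader payoffs.

**Theorem 1.** Under Assumption 1, the following are equivalent.

(a) Condition 1 holds.

(b) For every upper level satisfying Assumption 2, there is a strong equilibrium $(x^*,s,\omega)$ such that $(x^*,s)$ is also a robust equilibrium.

(c) Every concave upper level has a robust equilibrium.

(d) Every concave upper level has a strong equilibrium.

When these statements hold, we say that the lower level *guarantees equilibrium*.

To measure a failure of Condition 1, fix gauges $\gamma_1,\dots,\gamma_n$ on $\mathbb R^{p+q}$, with associated sets $\Gamma_i$. For a splitting $\sigma$ of $x$ and $w\in\mathcal W(x)$, put

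$$\Delta(\sigma,w)=\min_{y\in\mathcal G(x,w)}\ \max_{i\in N}\ d_{\gamma_i}\big((w,y),C_i(\sigma)\big),\qquad\delta=\sup_{x,\sigma,w}\Delta(\sigma,w).$$

We consider payoffs satisfying

$$f_i(x,z')-f_i(x,z)\le\gamma_i(z'-z)\qquad(x\in X,\ z,z'\in Z).\tag{3}$$

For a norm, (3) is a Lipschitz bound. Other gauges can also express that a payoff is monotone in some coordinates or independent of them.

**Theorem 2.** Let Assumption 1 hold.

(a) Every upper level satisfying Assumption 2 and (3) has a robust $\delta$-equilibrium.

(b) For every $0\le\varepsilon<\delta$, some concave upper level satisfying (3) has neither a robust $\varepsilon$-equilibrium nor a strong equilibrium.

For $\varepsilon>0$, the game in (b) still has no robust equilibrium after any uniform perturbation of its payoffs by at most $\varepsilon/2$. Failure is therefore not confined to exceptional payoffs.

### 4.2 Proof of Theorems 1 and 2

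We first turn an inequality on splittings into a stable profile.

**Lemma 4.** Let Assumptions 1 and 2 hold, and let $\varepsilon\ge0$. Suppose that for every splitting $\sigma$ of any $x$, and every $w\in\mathcal W(x)$, there is $y\in\mathcal G(x,w)$ with

$$f_i(x,w,y)\ge\min_{z\in C_i(\sigma)}f_i(x,z)-\varepsilon\qquad(i\in N).\tag{4}$$

Then an $\varepsilon$-stable profile exists.

*Proof.* Since $\mathcal J$ is upper semi-continuous, $v_i$ is bounded and lower semi-continuous. Since $\mathcal X_i$ is lower semi-continuous, the same is true of $V_i$. For $t=1,2,\dots$, put

$$u_i^t(x_{-i})=\min_{\xi\in X_{-i}}\{V_i(\xi)+t|\xi-x_{-i}|\}-1/t.$$

These functions are continuous and strictly below $V_i$, and they increase pointwise to $V_i$. Define

$$\mathcal B_i^t(x_{-i})=\big\{a\in X_i:\ \operatorname{dist}(a,\mathcal X_i(x_{-i}))<1/t,\ \ v_i(a,x_{-i})>u_i^t(x_{-i})\big\}.$$

This set is nonempty, and for fixed $a$ both inequalities are open conditions on $x_{-i}$. Lemma 1 gives a profile $x^t$ and a splitting $\sigma^t$ of it with all $a_{il}\in\mathcal B_i^t(x^t_{-i})$; points are repeated if necessary. Convexity of $\mathcal X_i(x_{-i}^t)$ gives $\operatorname{dist}(x_i^t,\mathcal X_i(x^t_{-i}))<1/t$.

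Let $z\in C_i(\sigma^t)$. Then $(x_i^t,z)$ is a finite convex combination of pairs $(a_{il},z')$ with $z'\in\mathcal J(a_{il},x^t_{-i})$. At each such pair, $f_i$ exceeds $u_i^t(x^t_{-i})$. By quasi-concavity,

$$f_i(x^t,z)>u_i^t(x^t_{-i})\qquad\text{for all }z\in C_i(\sigma^t).\tag{5}$$

Pass to a subsequence with $x^t\to x^*$. The limit is feasible. Given $w\in\mathcal W(x^*)$, choose $w^t\in\mathcal W(x^t)$ with $w^t\to w$. By (4) and (5), there is $y^t\in\mathcal G(x^t,w^t)$ such that

$$f_i(x^t,w^t,y^t)\ge u_i^{t_0}(x^t_{-i})-\varepsilon\qquad\text{for all }i\text{ and all }t_0\le t.$$

Any cluster point $y$ of $(y^t)$ lies in $\mathcal G(x^*,w)$. Letting $t\to\infty$ and then $t_0\to\infty$ gives $f_i(x^*,w,y)\ge V_i(x^*_{-i})-\varepsilon$ for all $i$. ∎

*Proof of Theorem 2(a).* Choose $y$ attaining $\Delta(\sigma,w)$. For each $i$ there is $z_i\in C_i(\sigma)$ with $\gamma_i(z_i-(w,y))\le\delta$. Then (3) gives (4) with $\varepsilon=\delta$. Apply Lemmas 4 and 3(a). ∎

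*Proof of Theorem 2(b).* We construct payoffs that detect one violation of Condition 1, and then force any equilibrium to lie near it.

***Step 1: A nondegenerate violation.*** The function $\Delta$ is lower semi-continuous. To see this, let $(\sigma^t,w^t)\to(\sigma,w)$, and take minimizers $y^t$ and $z_i^t\in C_i(\sigma^t)$. By Carathéodory's theorem, each $z_i^t$ is represented by a bounded number of points of the graph of $\mathcal J$. That graph is compact, so subsequential limits satisfy $y\in\mathcal G(x,w)$ and $z_i\in C_i(\sigma)$.

Because $k_i\le d_i$, the splittings with positive weights and affinely independent points $a_{i0},\dots,a_{ik_i}$ are dense among all splittings of all profiles. The map $\mathcal W$ is lower semi-continuous. Hence there are such a splitting $\bar\sigma$, of a profile $\bar x$, and a point $\bar w\in\mathcal W(\bar x)$ with

$$\Delta(\bar\sigma,\bar w)>\varepsilon.$$

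Let $S_i$ be the simplex with vertices $a_{i0},\dots,a_{ik_i}$, so that $\bar x_i\in\operatorname{ri}S_i$. Extend its barycentric coordinates to affine functions $\lambda_{il}(\cdot)$ on $X_i$.

***Step 2: Payoffs that detect the violation.*** Put $m_{il}(c)=\min\{\langle c,z\rangle:z\in\mathcal J(a_{il},\bar x_{-i})\}$. For $\eta>0$, define

$$\varphi_i(x_i,z)=\min_{c\in\Gamma_i}\Big\{\langle c,z\rangle-\sum_l\lambda_{il}(x_i)\,m_{il}(c)+\eta|c|\Big\}.$$

This function is continuous, is concave in $(x_i,z)$, and satisfies (3). Taking $c=0$ shows that $\varphi_i\le0$. By (2),

$$\varphi_i(\bar x_i,z)\le-d_{\gamma_i}(z,C_i(\bar\sigma))+\eta\max_{c\in\Gamma_i}|c|.$$

Fix $\eta$ so small that $\min_i\varphi_i(\bar x_i,\bar w,y)<-\varepsilon$ for every $y\in\mathcal G(\bar x,\bar w)$.

There is an open neighborhood $O$ of $\bar x$ in which every $x$ has two properties.

(A) $\varphi_i(a_{il},z)=0$ for all $i$, all $l$ and all $z\in\mathcal J(a_{il},x_{-i})$.

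(B) There is $w\in\mathcal W(x)$ such that $\min_i\varphi_i(x_i,w,y)<-\varepsilon$ for every $y\in\mathcal G(x,w)$.

For (A), upper semi-continuity puts $z$ within distance $\eta$ of $\mathcal J(a_{il},\bar x_{-i})$. Thus $\langle c,z\rangle\ge m_{il}(c)-\eta|c|$ for all $c$.

If (B) failed along a sequence $x^t\to\bar x$, we could choose $w^t\in\mathcal W(x^t)$ tending to $\bar w$, and $y^t\in\mathcal G(x^t,w^t)$ with $\varphi_i(x_i^t,w^t,y^t)\ge-\varepsilon$ for all $i$. A cluster point of $(y^t)$ would contradict the choice of $\eta$.

***Step 3: Forcing play into $O$.*** By (1), Lemma 2 applies to the simplices $S_i$. Take the resulting $g_i$ and $\rho$. Let $H$ bound all $|\varphi_i|$ on $X_i\times Z$, and choose $K$ with $K\rho>2H+\varepsilon$. Set

$$f_i(x,z)=Kg_i(x)+\varphi_i(x_i,z),\qquad\mathcal X_i\equiv X_i.$$

This is a concave upper level satisfying (3).

If $x\notin O$, Lemma 2(c) gives a leader $i$ such that

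$$V_i(x_{-i})\ge Kg_i(x)+K\rho-H>f_i(x,z)+\varepsilon\qquad\text{for all }z\in Z.\tag{6}$$

If $x\in O$, then (A) gives $v_i(a_{il},x_{-i})=Kg_i(a_{il},x_{-i})$. By Lemma 2(a) and (b), every leader satisfies

$$V_i(x_{-i})\ge\sum_l\lambda_{il}(P_ix_i)\,v_i(a_{il},x_{-i})=Kg_i(P_ix_i,x_{-i})\ge Kg_i(x).\tag{7}$$

***Step 4: Nonexistence.*** Suppose that $x$ is $\varepsilon$-stable. Then $x\in O$ by (6). By (7), every $w\in\mathcal W(x)$ admits $y\in\mathcal G(x,w)$ with $\varphi_i(x_i,w,y)\ge-\varepsilon$ for all $i$. This contradicts (B). By Lemma 3(a), there is no robust $\varepsilon$-equilibrium.

Suppose that $(x,s,\omega)$ is a strong equilibrium. Lemma 3(c) and (6) give $x\in O$. Then (7) and $\varphi_i\le0$ give $\varphi_i(x_i,z(x))=0$ for all $i$. Take $w$ as in (B). At $(w,s(x,w))$, every $\varphi_i$ is nonpositive and at least one is negative. This violates the Pareto requirement of Definition 2(b). ∎

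*Proof of Theorem 1.* Condition 1 gives (4) with $\varepsilon=0$, so Lemmas 4 and 3(b) show that (a) implies (b). Clearly (b) implies (c) and (d).

If Condition 1 fails, take every $\gamma_i$ to be the Euclidean norm. Compactness gives $\delta>0$. Theorem 2(b), with $\varepsilon=0$, then shows that both (c) and (d) fail. ∎

### 4.3 Explicit Criteria

If at most one leader is nontrivial, every $k_i$ is zero and Condition 1 always holds. Otherwise $k_i\ge1$ for every nontrivial leader.

**Corollary 1 (Unique reactions).** Let Assumption 1 hold, let at least two leaders be nontrivial, and let $\mathcal G$ be single-valued. Equilibrium is guaranteed if and only if, for every $c$, the function

$$h(x,c)=\max_{z\in\mathcal J(x)}\langle c,z\rangle$$

is convex in each $x_i$ separately. In particular:

(a) Without uncertainty, the reaction must be affine in each $x_i$, and this suffices.

(b) Without followers, if $\mathcal W$ has a convex graph, its support function must be affine in each $x_i$, and this suffices.

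*Proof.* Here Condition 1 says that $\mathcal J(x)\subseteq C_i(\sigma)$ for all $i$ and $\sigma$. In terms of support functions, this is Jensen's inequality for $h(\cdot,c)$ in $x_i$ with $k_i+1$ points. For (a), use both $c$ and $-c$. For (b), a convex graph already makes the support function concave in $x$. ∎

Part (a) shows that nonexistence as in [2] occurs for every unique reaction that is not separately affine. The next two results show that uncertainty can remove this obstruction.

**Corollary 2 (One uncertain parameter).** Let at least two leaders be nontrivial. Let $\mathcal W(x)=[\alpha(x),\beta(x)]$, with $\alpha\le\beta$ affine on $X$. Let $\mathcal G(x,w)=\{\Phi(Ax+w)\}$, where $A$ is linear and $\Phi:\mathbb R\to\mathbb R^q$ is Lipschitz. Put

$$u_-(x)=Ax+\alpha(x),\qquad u_+(x)=Ax+\beta(x).$$

Equilibrium is guaranteed if and only if $\Phi$ is affine on each of the two intervals $u_-(X)$ and $u_+(X)$.

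*Proof.* For $c=(c_0,c')$, put $\psi(u)=c_0u+\langle c',\Phi(u)\rangle$. Then

$$h(x,c)=-c_0Ax+\max_{u_-(x)\le u\le u_+(x)}\psi(u).$$

Suppose that equilibrium is guaranteed. If $|c_0|$ is large relative to $|c'|$, then $\psi$ is monotone, and the sign of $c_0$ selects either endpoint as the maximizer. Corollary 1, applied to $c'$ and $-c'$, shows that $\Phi\circ u_\pm$ is affine in each $x_i$.

Each interior point of $u_\pm(X)$ is the image of a point of $\operatorname{ri}X$. Varying a component on which $u_\pm$ depends shows that $\Phi$ is affine near that point. Hence $\Phi$ is affine on the whole interval.

Conversely, let $t_-=\max u_-(X)$ and $t_+=\min u_+(X)$. If $t_-\le t_+$, the maximum in the formula for $h$ equals

$$\max\Big\{\psi(u_-(x)),\ \psi(u_+(x)),\ \max_{[t_-,t_+]}\psi\Big\},$$

a maximum of affine functions of $x$. If $t_->t_+$, the two intervals share $[t_+,t_-]$, so $\Phi$ is affine on their union. The maximum is then that of the first two terms. In both cases Corollary 1 applies. ∎

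No restriction is placed on the shape of $\Phi$ between the two intervals.

**Corollary 3 (Wide polyhedral uncertainty).** Let $\Phi:\mathbb R^p\rightrightarrows\mathbb R^q$ have nonempty bounded values and a graph that is a finite union of closed polyhedra. Let

$$\mathcal G(x,w)=\Phi(Ax+w),\qquad\mathcal W(x)=\{w:Dw\le Rb+Bx\},$$

where $b>0$ and $\{w:Dw\le0\}=\{0\}$. There is a finite union of hyperplanes, depending only on $\Phi$ and $D$, with the following property. For every $b>0$ outside it, and all $A$, $B$ and $X$, equilibrium is guaranteed for all sufficiently large $R$.

Here $W$ and $Y$ are any compact convex sets containing the possible values of $w$ and $y$.

*Proof.* We track feasible bases, as is standard in parametric linear programming [19]. For large $R$, every $\mathcal W(x)$ contains $0$. A piece $\{(u,y):Eu+Fy\le e\}$ of the graph of $\Phi$ contributes to $\mathcal J(x)$ the polyhedron $\{z:Qz\le\tau(x)\}$, where

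$$Q=\begin{pmatrix}E&F\\D&0\end{pmatrix},\qquad\tau(x)=\begin{pmatrix}e-EAx\\Rb+Bx\end{pmatrix}.$$

This polyhedron is bounded, because $\mathcal W(x)$ and the values of $\Phi$ are bounded.

A set $I$ of $p+q$ independent rows gives the basic solution $z_I(x)=Q_I^{-1}\tau_I(x)$, which is affine in $x$. The slack of any other row at $z_I(x)$ has the form $\langle\nu,\tau(x)\rangle$. The vector $\nu=(\nu',\nu'')$ satisfies $\nu^{\mathsf T}Q=0$ and depends only on the piece, on $I$ and on the row. There are two cases.

· If $\nu''=0$, then $\nu'^{\mathsf T}E=0$, and the slack is the constant $\langle\nu',e\rangle$.

· If $\nu''\ne0$, the slack is $R\langle\nu'',b\rangle$ plus a term that is bounded on $X$ and independent of $R$.

Exclude the finitely many hyperplanes $\langle\nu'',b\rangle=0$ arising in the second case. For large $R$, every slack then has constant sign on $X$, so the feasible bases do not depend on $x$. Collecting them over all pieces gives finitely many affine maps $z_1,\dots,z_T$ with

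$$z_t(x)\in\mathcal J(x)\subseteq\operatorname{conv}\{z_1(x),\dots,z_T(x)\}.$$

In particular, $\mathcal W$ is continuous and Assumption 1 holds. For any splitting $\sigma$ of $x$, we have $z_t(x)=\sum_l\lambda_{il}z_t(a_{il},x_{-i})\in C_i(\sigma)$. Thus $\mathcal J(x)\subseteq C_i(\sigma)$ for all $i$, and Condition 1 holds. ∎

**Remark 2.** Corollary 3 covers followers with linear constraints and quadratic payoffs concave in their own decisions, when $u=Ax+w$ enters the linear terms and right-hand sides affinely. Their equilibrium set must be nonempty and bounded for every $u$, but need not be a singleton. Polyhedrality follows by enumerating the active sets in their KKT conditions.

Genericity cannot be dropped. Take $x\in[0,1]^2$, $\mathcal W=[-R,R]^2$ and $y=\max\{x_1+w_1,x_2+w_2\}$. For $c=(1,1,-1)$ we get $h(x,c)=R-\max\{x_1,x_2\}$, which violates Corollary 1 for every $R$.

Zhang et al. [1] assume payoffs that are convex in $w$. The last corollary explains why we use the opposite curvature.

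**Corollary 4 (Payoffs convex in the uncertainty).** Let Assumption 1 hold, and let at least two leaders be nontrivial. Suppose that $\mathcal W$ has convex values and is not constant. Then there are continuous payoffs, independent of $y$, concave in $x_i$ and convex in $w$, for which the game with $\mathcal X_i\equiv X_i$ has neither a robust nor a strong equilibrium.

*Proof.* For some $c$, the continuous function $m(x)=\min_{w\in\mathcal W(x)}\langle c,w\rangle$ is nonconstant on $\operatorname{ri}X$. Hence there are $x',x''\in\operatorname{ri}X$, differing only in one component $i$, with $m(x')<m(x'')$. Choose $\bar x$ on the segment between them with $m(x')<m(\bar x)<m(x'')$. Put $H(x)=(m(x)-m(\bar x))^+$, so that

$$H(x')=H(\bar x)=0<H(x'').$$

Let $S_i=[x_i',x_i'']$. For one other nontrivial leader $j$, let $S_j$ be a segment with $\bar x_j$ in its relative interior. For the remaining leaders, take the singletons given by $\bar x$. With $g_l$ from Lemma 2, set

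$$f_l(x,w,y)=Kg_l(x)+(\langle c,w\rangle-m(\bar x))^+\qquad(l\in N).$$

Under either equilibrium notion, leader $l$ receives $Kg_l(x)+H(x)$ at $x$.

Write $P_ix_i=(1-\lambda)x_i'+\lambda x_i''$. For $x$ in some open neighborhood $O$ of $\bar x$, continuity gives

$$(1-\lambda)H(x_i',x_{-i})+\lambda H(x_i'',x_{-i})>H(x).$$

By Lemma 2(a) and (b), one of $x_i'$ and $x_i''$ is then a profitable deviation. For large $K$, Lemma 2(c) excludes every profile outside $O$. ∎

## 5. Illustrative Examples

**Example 1 (Reducing the uncertainty can destroy the guarantee).** We add a DDU to the follower of Pang and Fukushima [2]. Two leaders choose $x_i=(x_{i1},x_{i2})\in[0,1]^2$. The follower minimizes $\frac12y^2-y(1+w-x_{11}-x_{21})$ over $y\ge0$, so

$$y=(1+w-x_{11}-x_{21})^+.$$

The second coordinates reduce the uncertainty:

$$\mathcal W(x)=[-r(x),r(x)],\qquad r(x)=r_0-\theta(x_{12}+x_{22}),\qquad0\le2\theta\le r_0.$$

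Here $\Phi(u)=(1+u)^+$ has its only kink at $-1$, and

$$u_-(X)=[-2-r_0,\ 2\theta-r_0],\qquad u_+(X)=[r_0-2\theta-2,\ r_0].$$

By Corollary 2, equilibrium is guaranteed exactly when

$$r_0-2\theta\ge1.$$

Without uncertainty the guarantee fails. It holds for $r_0=1$ and $\theta=0$. It fails again for $r_0=1$ and any admissible $\theta>0$.

Theorem 2 also gives the exact regret. Let $\theta=0$ and $\gamma_i(w,y)=|y|$. Both endpoints of the range of $y$ are convex in $x$, so $\delta$ is the largest gap in Jensen's inequality for the lower endpoint. For leader $i$ with rival $j$, that endpoint is $(t-x_{i1})^+$, where $t=1-r_0-x_{j1}$. Its largest gap on $[0,1]$ is $t(1-t)$ for $0\le t\le1$, and $0$ for $t\le0$. Therefore

$$\delta=\begin{cases}1/4,&0\le r_0\le1/2,\\ r_0(1-r_0),&1/2\le r_0\le1,\\ 0,&r_0\ge1.\end{cases}$$

**Example 2 (The rival's dimension matters).** There are two leaders and no uncertainty. Let $X_i$ be the probability simplex of dimension $d_i\ge1$, and put $k=\min\{d_1,d_2\}$. The follower is indifferent within a band:

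$$\mathcal G(x)=[\mu(x),\mu(x)+b],\qquad\mu(x)=|x_1|^2-\theta|x_2|^2,\qquad b,\theta\ge0.$$

For a splitting $\sigma$, let $t_i=\sum_l\lambda_{il}|a_{il}-x_i|^2$. Then $C_1(\sigma)=\mathcal G(x)+t_1$ and $C_2(\sigma)=\mathcal G(x)-\theta t_2$. These two sets and $\mathcal G(x)$ have a common point exactly when $t_1+\theta t_2\le b$. Moreover,

$$t_i=\tfrac12\sum_{l,l'}\lambda_{il}\lambda_{il'}|a_{il}-a_{il'}|^2\le1-\sum_l\lambda_{il}^2\le\frac{k}{k+1},$$

with equality for equal weights on $k+1$ distinct vertices. Hence equilibrium is guaranteed exactly when

$$b\ge(1+\theta)\frac{k}{k+1}.$$

The threshold is strictly increasing in $k$, so the number of points in Condition 1 is sharp. For $\theta=1$, it is twice the width required by either leader's averaged set alone. The intersection in Condition 1 therefore cannot be tested one leader at a time.

Now take $\theta=0$, $b=1/2$ and $d_1=2$. Equilibrium is guaranteed if $d_2=1$ but not if $d_2=2$, although leader 2 has no influence on the follower. The positive case is not explained by a hidden convex graph. Any responses chosen at the three vertices of $X_1$ average to at least $1$, whereas the responses at its center are at most $5/6$. So $\mathcal G$ has no nonempty-valued submap with a convex graph.

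## 6. Conclusion

Under Assumption 1, Condition 1 identifies exactly the N-S-N games' lower levels that guarantee a pure equilibrium with anticipating leaders for all concave upper levels. The quantity $\delta$ gives the exact worst-case regret for Lipschitz payoffs. Uncertainty can create such a guarantee for nonconvex reactions, and the ability to reduce uncertainty can remove it.

The characterization concerns a class of payoffs. A particular game may have an equilibrium even when Condition 1 fails. Payoffs that are not jointly quasi-concave, including general bilinear payments, are outside the existence result. Finding the corresponding condition for those payoffs remains open.

## 7. Appendix: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $D_i=\sum_{j\neq i}d_j$. The open sets $\{x_{-i}:a\in\mathcal B_i(x_{-i})\}$, for $a\in X_i$, cover $X_{-i}$. A compact subset of a $D_i$-dimensional affine space has covering dimension at most $D_i$. The cover therefore has a finite open refinement $(O_{il})_l$ in which each point belongs to at most $D_i+1$ sets.

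Choose $a_{il}$ with $a_{il}\in\mathcal B_i(x_{-i})$ for all $x_{-i}\in O_{il}$. Take a subordinate partition of unity $(\chi_{il})_l$. By Brouwer's theorem, the continuous map

$$x\mapsto\Big(\sum_l\chi_{il}(x_{-i})\,a_{il}\Big)_{i\in N}$$

has a fixed point $x$. Each $x_i$ is a convex combination of at most $D_i+1$ points of $\mathcal B_i(x_{-i})$. By Carathéodory's theorem, at most $d_i+1$ of them are needed. ∎

*Proof of Lemma 2.* Let $T=\sum_i\kappa_i$. If $T=0$, take $g_i(x)=-|x_i-\bar x_i|$. Assume now that $T>0$.

Let $\ell_i(x_i)\in\mathbb R^{\kappa_i}$ list the inner products of $x_i-\bar x_i$ with an orthonormal basis of the direction space of $S_i$. The set $\Xi=\prod_i\ell_i(S_i)\subseteq\mathbb R^T$ contains a ball of radius $r>0$ about $0$ and lies in a ball of radius $R$ about $0$.

***Step 1: A coupling matrix.*** Number the $T$ coordinates leader by leader, and let $m=\lfloor T/2\rfloor$. Each leader owns at most $m$ consecutive indices. Thus indices differing by at least $m$ have different owners.

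If $T=2m$, form the pairs $(t,t+m)$ for $1\le t\le m$. If $T=2m+1$, form the triple $(1,m+1,2m+1)$ and the pairs $(t,t+m)$ for $2\le t\le m$.

Fix $0<\theta<\min\{1/2,r/R\}$. Let $M$ act on each pair by $(\alpha_1,\alpha_2)\mapsto(\alpha_2,-\alpha_1)$, and on the triple by

$$(\alpha_1,\alpha_2,\alpha_3)\mapsto(\alpha_2-\alpha_3,\ \alpha_3-\alpha_1,\ \alpha_1-\alpha_2)-\theta(\alpha_2,\alpha_3,\alpha_1).$$

The block $(M\xi)_i$ of leader $i$ does not depend on $\xi_i$. We claim that $M$ is invertible and that

$$\langle M\xi,\xi\rangle\le\theta R\,|M\xi|\qquad(\xi\in\Xi).\tag{8}$$

On each pair, $M$ is a quarter turn, which contributes zero to $\langle M\xi,\xi\rangle$. This proves the claim for even $T$.

On the triple, $M$ preserves the line through $(1,1,1)$ and its orthogonal plane. On the line, it is multiplication by $-\theta$. On the plane, it is $\sqrt3$ times a quarter turn, minus $\theta$ times a rotation. So $M$ is invertible. If $\zeta$ is the component of $\xi$ in that plane, then

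$$\langle M\xi,\xi\rangle\le\theta|\zeta|^2\le\theta R|\zeta|,\qquad|M\xi|\ge(\sqrt3-\theta)|\zeta|\ge|\zeta|.$$

This proves (8).

***Step 2: The payoffs.*** Put $\xi(x)=(\ell_j(P_jx_j))_{j\in N}$ and $L=1+\max_{\xi\in\Xi}|M\xi|$. Define

$$g_i(x)=\big\langle(M\xi(x))_i,\ \ell_i(x_i)\big\rangle-L\operatorname{dist}(x_i,S_i).$$

The vector $(M\xi(x))_i$ depends only on $x_{-i}$, which gives (a). Since $\ell_i$ is $1$-Lipschitz, the choice of $L$ gives (b).

Let $x$ be a Nash equilibrium for the payoffs $g_i$, and write $\xi=\xi(x)$. By (b), $x_i\in S_i$ for all $i$. Summing the leaders' optimality conditions on the sets $S_i$ gives $\langle M\xi,\xi'\rangle\le\langle M\xi,\xi\rangle$ for all $\xi'\in\Xi$. With (8),

$$r|M\xi|\le\langle M\xi,\xi\rangle\le\theta R|M\xi|.$$

Hence $M\xi=0$, so $\xi=0$ and $x=\bar x$. The continuous function

$$\max_i\max_{a\in X_i}\{g_i(a,x_{-i})-g_i(x)\}$$

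is therefore positive on the compact set $X\setminus O$. This gives (c). ∎

*Proof of Lemma 3.* Under any rules $s$ and $\omega$, and under either evaluation, leader $i$ receives at least $v_i(a,x^*_{-i})$ by choosing $a$. This proves (c). In a robust $\varepsilon$-equilibrium it gives

$$f_i(x^*,w,s(x^*,w))\ge U_i(x^*)\ge V_i(x^*_{-i})-\varepsilon\qquad\text{for all }i\text{ and }w\in\mathcal W(x^*),$$

so $x^*$ is $\varepsilon$-stable.

Conversely, let $x^*$ be $\varepsilon$-stable. Put

$$\mathcal A(x^*)=\{z\in\mathcal J(x^*):f_i(x^*,z)\ge V_i(x^*_{-i})-\varepsilon\text{ for all }i\},$$

and put $\mathcal A(x)=\mathcal J(x)$ for $x\ne x^*$. Each $\mathcal A(x)$ is compact and projects onto $\mathcal W(x)$.

If $x$ differs from $x^*$ in exactly one component, let $i(x)$ be that component. Otherwise let $i(x)=1$. Choose $z(x)\in\mathcal A(x)$ that minimizes $f_{i(x)}(x,\cdot)$ and, among those minimizers, minimizes $\sum_jf_j(x,\cdot)$. Define $\omega(x)$ and $s(x,\omega(x))$ as the two components of $z(x)$. For every other $w\in\mathcal W(x)$, choose $s(x,w)$ so that $(w,s(x,w))\in\mathcal A(x)$.

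No point of $\mathcal A(x)$ has a payoff vector that is componentwise at most $f(x,z(x))$ and different from it. Thus $\omega$ meets the Pareto requirement. Under both evaluations, leader $i$ receives at least $V_i(x^*_{-i})-\varepsilon$ at $x^*$. After a feasible deviation to $a\ne x_i^*$, he receives exactly $v_i(a,x^*_{-i})\le V_i(x^*_{-i})$. This completes (a), and for $\varepsilon=0$ it proves (b). ∎
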